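\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress,super]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\E}{\mathbb E}
\newcommand{\teb}{t_{\rm EB}}
\title{Thermal threshold for Pauli-channel learning with quantum memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
\noindent A quantum memory gives an exponential advantage in learning a Pauli channel, and the advantage is known to survive any partial loss. A physical memory, however, also gains excitations from its bath. Here we bound the cost of estimating all Pauli eigenvalues to constant accuracy when each memory cell relaxes independently to a thermal state and control is ideal. The bounds allow any encoding, any number of cells and quantum data kept across all channel uses. For bosonic modes we locate the critical ratio of transmission to loss within 16\% at every temperature. In the low-temperature limit the upper and lower bounds meet, both for modes and for qubits with fixed $T_1$ and $T_2$. The exponential advantage then ends at half the storage time $\teb$ at which the memory breaks entanglement. For a shorter storage time $t$ per use, the optimal cost on $n$ qubits grows as $2^{\gamma n}$ with $\gamma\to t/(\teb-t)$. For Markovian Pauli noise we prove the conjectured Rényi-2 bound for every stabilizer code, so that the advantage of these codes ends at exactly $\teb/2$.
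\end{abstract}

\section*{Introduction}

The eigenvalues of an $n$-qubit Pauli channel are a standard description of the noise in a quantum processor\cite{flammia}. A learner who can store $n$ qubits while the channel acts estimates all of them from $O(n)$ uses\cite{czsj}. A learner with only classical storage needs $\Omega(2^n)$ uses\cite{tight}. This separation and its relatives underlie several experiments on quantum advantage in learning\cite{huang,seif,liu}.

How much of the separation is left when the storage is imperfect? Seif \emph{et al.}\cite{seif} showed that moderately noisy Bell pairs still help, and Cotler, Gong and Kannan\cite{cotler} analysed noise at the interface between learner and system. Chen \emph{et al.}\cite{source} asked for the noise level at which the advantage ends when the memory may be encoded arbitrarily. They bounded the information per use by a Rényi-2 coherent information. For Pauli noise and maximally entangled probes they found the boundary $\lambda_X^2+\lambda_Y^2+\lambda_Z^2=1$.

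The revised version of their work\cite{revised} shows how much the encoding matters. Under heralded loss, stabilizer codes fail at a loss of $2/3$, whereas one excitation spread over many cells gives an exponential advantage at every loss below one. That version restricts its conjecture on Pauli noise to stabilizer codes, after a counterexample by T.~Newton for more general probes. It leaves open this conjecture, amplitude damping, and protocols that carry quantum data from use to use. Kang, Jeon and Oh\cite{kang} excluded an exponential advantage for probes that obey the reduction criterion and are measured after each use, and obtained the weaker bound $\Omega(2^{n/2})$ for certain coherent protocols. The states stored in a memory of the kind studied here need not obey that criterion.

The problem is related to converse bounds in quantum communication. Exponential strong converses are now known for antidegradable channels\cite{kondra} and for general finite-dimensional channels\cite{cheng}. They concern a positive rate per cell. A learner may spend any number of cells on each stored qubit and may discard all but an exponentially small fraction of the rounds. A converse for learning must therefore be independent of the number of cells, and a sharp one must have the correct exponent in the stored dimension.

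Here we prove such a converse for memories that relax to a thermal state, and construct codes that match it at low temperature. We show that any nonzero temperature restores a threshold, which for a cold memory lies halfway in time to the loss of entanglement. In that limit we also determine the optimal cost exponent on the whole useful side of the threshold. Finally, we prove the stabilizer conjecture for all Markovian Pauli noise.

\section*{Results}

\subsection*{Learning with a thermal memory}

An unknown Pauli channel $\Lambda$ acts on a system $S$ of dimension $d=2^n$, with $\Lambda(P)=\lambda_PP$ for every Pauli string $P$. The learner must estimate all $\lambda_P$ within $1/5$, with probability at least $0.9$. Besides $S$, it has a memory $A$ of finitely many cells and a noiseless classical register $C$ with countably many values. During each use of $\Lambda$, every cell independently undergoes a channel $\mathcal N$. Between uses the learner applies any noiseless operation to $SAC$ that leaves $C$ classical. Neither the number of cells nor their energy is limited, and nothing has to be measured before the end.

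Let $M_n$ be the least number of uses that suffices, and define the cost exponent
\begin{equation}
\gamma^*=\limsup_{n\to\infty}\frac1n\log_2M_n .
\end{equation}
Without memory $O(n2^n)$ uses suffice\cite{flammia,czsj}, so $\gamma^*\le1$. The memory gives an \emph{exponential advantage} if $\gamma^*<1$.

Our basic cell is a bosonic mode, such as a cavity or a delay line. The thermal attenuator $\mathcal N_{\tau,N}$ mixes it, at transmissivity $\tau\in(0,1)$, with a thermal mode of mean occupation $N>0$. The results depend on the strengths of decay and heating relative to the transmitted signal,
\begin{equation}
R=\frac{1-\tau}{\tau}\,(N+1),\qquad r=\frac{1-\tau}{\tau}\,N .
\end{equation}
The channel breaks entanglement if and only if $r\ge1$\cite{holevo}.

\subsection*{The threshold and the cost at any temperature}

\begin{theorem}\label{main}
For the memory noise $\mathcal N_{\tau,N}$ the following hold.
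\begin{enumerate}
\item[(a)] If $r(R+r)\ge1$, then $M_n\ge3\cdot2^n$ for all $n$.
\item[(b)] If $r(R+r)<1$ and $R>1$, then $M_n\ge3\cdot2^{\gamma n}$ for all $n$, with $\gamma=\dfrac{\ln R}{\ln(2/r)}$.
\item[(c)] If $r(R+1)<1$, then $\gamma^*\le\dfrac{\ln(R+1)}{\ln(1/r)}<1$.
\end{enumerate}
Every exponent above the bound in (c) is reached with $O(n)$ modes and without keeping quantum data between uses.
\end{theorem}

The learner can add attenuation, so at fixed $N$ the exponent $\gamma^*$ is non-increasing in $\tau$. Let $\tau^*$ be the infimum of the transmissivities with an exponential advantage. Solving the conditions in (a) and (c) gives
\begin{equation}\label{window}
\sqrt{N+2N^2}\ \le\ \frac{\tau^*}{1-\tau^*}\ \le\ \frac N2+\sqrt{N+\tfrac54N^2}.
\end{equation}
By the Cauchy--Schwarz inequality the two sides differ by a factor of at most $2/\sqrt3<1.16$. Their ratio tends to one as $N\to0$, and $\tau^*\sim\sqrt N$. Entanglement, in contrast, is transmitted down to $\tau/(1-\tau)=N$. At $N=0.01$, for example, the advantage ends at an attenuation between $10.1$ and $10.4$~dB, and entanglement ends at $20.0$~dB.

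\subsection*{Half the lifetime of entanglement}

Suppose that each use takes a time $t$. A mode with energy relaxation time $T_1$ has $\tau=e^{-t/T_1}$. We also consider a qubit with relaxation times $T_1$ and $T_2\le2T_1$ and equilibrium excited population $N$. Let $u$ and $s$ be its excited population after storing $|0\rangle$ and $|1\rangle$, and let $c$ be the factor that multiplies its coherence:
\begin{equation}\label{qubit}
u=N(1-e^{-t/T_1}),\qquad s=u+e^{-t/T_1},\qquad c=e^{-t/T_2}.
\end{equation}
For $T_2=2T_1$ this is generalized amplitude damping. For either type of cell, $\teb$ denotes the time from which the noise breaks entanglement.

\begin{theorem}\label{half}
Fix the relaxation times. For both modes and qubits the following hold.
\begin{enumerate}
\item[(a)] For every $\delta>0$ and all sufficiently small $N>0$, there is an exponential advantage for $t\le\teb/2-\delta$, whereas $M_n\ge3\cdot2^n$ for $t\ge\teb/2+\delta$.
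\item[(b)] If $N\to0$ with $t/\teb\in(0,1)$ fixed, then
\begin{equation}\label{curve}
\gamma^*\longrightarrow\min\Bigl\{1,\ \frac{t}{\teb-t}\Bigr\}.
\end{equation}
\end{enumerate}
In addition, for modes at fixed $\tau<1/2$,
\begin{equation}\label{fixed}
\lim_{N\to0}\ \gamma^*\ln\frac1N=\ln\frac{1-\tau}{\tau}.
\end{equation}
\end{theorem}

Since $\teb$ diverges as $N\to0$, part (a) determines a diverging lifetime up to a vanishing additive error. Equation~\eqref{fixed} shows that cooling helps only logarithmically. Beyond a loss of one half the cost is exponential at every nonzero temperature, and its exponent falls as $1/\ln(1/N)$.

\subsection*{An inequality for all encodings}

All of these lower bounds come from one inequality, in which the number of modes does not appear.

\begin{proposition}\label{ineq}
Put $\gamma=1$ in case (a) of Theorem~\ref{main} and $\gamma=\ln R/\ln(2/r)$ in case (b). Let $\psi$ be any state of a finite-dimensional system $S$ and $m$ modes $A$, and let $\rho=(\id\otimes\mathcal N_{\tau,N}^{\otimes m})(\psi)$. Every bounded Hermitian operator $O$ on $SA$ satisfies
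\begin{equation}\label{key}
(\tr\rho\,O)^2\ \le\ \bigl(\tr\rho\,O^2\bigr)^{1-\gamma}\,\bigl(\tr[(I_S\otimes\rho_A)\,O^2]\bigr)^{\gamma}.
\end{equation}
\end{proposition}

The proof treats the strengths of decay and heating as two complex variables. The second moment of $O$ is a power series in them with non-negative coefficients. Hermiticity gives it a second such expansion about a different centre. Each expansion bounds the second moment on a product of two discs. We find a complex curve whose boundary lies in these two regions, and the maximum principle extends the bound to its interior.

In case (a) the result has a direct meaning. For the observables used in the proof, heterodyne detection before storage gives an unbiased estimate whose variance is no larger than that of a measurement after storage. Zhu and Wang\cite{zhu} and Hirche\cite{hirche} used variance comparisons between a receiver and its environment to show that capacities vanish. Our passage through unphysical noise parameters is in the spirit of the polynomial extrapolation in recent strong converses\cite{kondra}.

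Equation~\eqref{key} bounds the quantity that Chen \emph{et al.}\cite{source} used to measure the information per use,
\begin{equation}\label{K}
K(\sigma_{SB})=\tr\bigl[(\sigma_B^{-1/4}\sigma_{SB}\,\sigma_B^{-1/4})^2\bigr]=2^{-\widetilde H_2^\downarrow(S|B)}.
\end{equation}
For every encoding, and every finite-dimensional register $B$ decoded from the memory, $K\le d^{1-\gamma}$ (Methods).

\subsection*{Stabilizer codes under Pauli noise}

Let each cell be a qubit with Pauli noise of eigenvalues $\lambda_X,\lambda_Y,\lambda_Z$, and put $\kappa=(1+\lambda_X^2+\lambda_Y^2+\lambda_Z^2)/2$. We call the noise \emph{Markovian} if the eigenvalues are positive and each is at least the product of the other two. These are the channels produced by $X$, $Y$ and $Z$ errors that occur at constant rates. They include depolarizing noise, dephasing, and independent bit and phase flips.

\begin{theorem}\label{stab}
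Let the system be maximally entangled with the logical qubits of any $[[m,k]]$ stabilizer code. Under Markovian Pauli noise, $K\le\max\{1,\kappa\}^m$.
\end{theorem}

This is the stabilizer conjecture of Chen \emph{et al.}\cite{source,revised} for Markovian noise. By their detection bound, such probes, when measured after each use, have no exponential advantage for $\kappa\le1$. For $\kappa>1$ Bell pairs have one in their identification task\cite{revised}. With constant rates $\lambda_a(t)^2=\lambda_a(2t)$, and the noise breaks entanglement exactly when $\sum_a\lambda_a\le1$\cite{ruskai}. The condition $\kappa\le1$ is therefore again $t\ge\teb/2$.

\section*{Discussion}

For a cold memory, a single ratio decides the cost of Pauli-channel learning: the duration of one channel use divided by the lifetime of entanglement. A counting argument explains the factor one half. A photon spread over $D$ modes survives with probability $\tau$, and it can be told apart from thermal photons as long as $DN\lesssim\tau$. One therefore pays $1/\tau$ repetitions to store a space of dimension $\tau/N$, which is worthwhile when $\tau^2>N$. Proposition~\ref{ineq} shows that at low temperature no other encoding improves on this balance, whatever its energy or its entanglement across modes.

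At a fixed temperature our bounds do not coincide, and the exact threshold inside the window~\eqref{window} remains unknown. For Pauli noise we have not treated non-Markovian channels or probes outside the stabilizer class. Our codes have a large constant overhead near the threshold and rely on ideal encoding and decoding. The lower bounds remain valid when control is imperfect.

\section*{Methods}

\subsection*{Two generating functions}

For $\xi,\zeta\in\mathbb C^m$ write $\langle\xi,\zeta\rangle=\sum_i\bar\xi_i\zeta_i$. The normally ordered displacement operators\cite{cahill} $E_\xi=e^{\xi\cdot a^\dagger}e^{-\bar\xi\cdot a}$ are bounded and obey
\begin{equation}\label{weyl}
E_\xi^\dagger=E_{-\xi},\qquad E_\xi^\dagger E_\zeta=e^{\langle\xi,\zeta\rangle}E_{\zeta-\xi},\qquad E_\zeta E_\xi^\dagger=e^{\langle\zeta,\xi\rangle}E_{\zeta-\xi}.
\end{equation}
The adjoint $\mathcal N^\dagger$ of $\mathcal N_{\tau,N}^{\otimes m}$ maps $E_\xi$ to $e^{-(1-\tau)N|\xi|^2}E_{\sqrt\tau\xi}$. Put $W_\xi=e^{r|\xi|^2}E_{\xi/\sqrt\tau}$. Since $1/\tau+r=1+R$,
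\begin{equation}
\mathcal N^\dagger(W_\xi)=E_\xi,\qquad \mathcal N^\dagger(W_\xi^\dagger W_\zeta)=e^{(1+R)\langle\xi,\zeta\rangle+r\langle\zeta,\xi\rangle}E_{\zeta-\xi}.
\end{equation}

The finite sums $O=\sum_jB_j\otimes W_{\xi_j}$, with matrices $B_j$ on $S$, form an irreducible $*$-algebra. By Kaplansky's density theorem, every bounded Hermitian operator is a strong limit of a norm-bounded net of Hermitian sums of this form. Both sides of equation~\eqref{key} are continuous under such limits, so it suffices to treat these sums. Writing $O=(O+O^\dagger)/2$, we may assume that the list of terms is invariant under the pairing $(B,\xi)\mapsto(B^\dagger,-\xi)$.

Define the entire functions
\begin{equation}\label{G}
\begin{gathered}
G(x,y)=\sum_{j,k}e^{x\langle\xi_j,\xi_k\rangle+y\langle\xi_k,\xi_j\rangle}\,B_j^\dagger B_k\otimes E_{\xi_k-\xi_j},\\
f(x,y)=\tr[\psi\,G(x,y)],\qquad g(x,y)=\tr[(I_S\otimes\psi_A)\,G(x,y)].
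\end{gathered}
\end{equation}
Then $G(1+R,r)=\mathcal N^\dagger(O^2)$ and $G(1,0)=\mathcal N^\dagger(O)^2$, so that
\begin{equation}\label{values}
f(1+R,r)=\tr\rho\,O^2,\qquad g(1+R,r)=\tr[(I_S\otimes\rho_A)O^2],\qquad f(1,0)\ge(\tr\rho\,O)^2 .
\end{equation}

\begin{lemma}\label{gen}
(i) Both $f$ and $g$ are power series in $x-1$ and $y$ with non-negative coefficients. (ii) $g(x,y)=g(y,x)$. (iii) $|f(x,y)|\le g(1+|y-1|,|x|)$ for all complex $x,y$.
\end{lemma}

\begin{proof}
For multi-indices $\mu,\nu\in\mathbb N^m$ let $L_{\mu\nu}=\sum_k\xi_k^\mu\bar\xi_k^{\,\nu}B_k\otimes E_{\xi_k}$. Insert the second relation of equation~\eqref{weyl} into $G$ and expand the exponentials:
\begin{equation}\label{series}
G(x,y)=\sum_{\mu,\nu}\frac{(x-1)^{|\mu|}y^{|\nu|}}{\mu!\,\nu!}\,L_{\mu\nu}^\dagger L_{\mu\nu}.
\end{equation}
The series converges absolutely in norm, which proves (i).

In the double sum for $g$, replace term $j$ by the partner of term $k$, and term $k$ by the partner of term $j$. This preserves $\tr B_j^\dagger B_k$ and $\xi_k-\xi_j$ and exchanges the two inner products, which proves (ii).

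For (iii) it suffices by linearity to take a pure state $\sum_a|a\rangle\otimes\psi_a$. Let $L^{ab}_{\mu\nu}=\langle a|L_{\mu\nu}|b\rangle$, an operator on $A$. The third relation of equation~\eqref{weyl} gives
\[
\langle a|G(x,y)|c\rangle=\sum_{\mu,\nu}\frac{x^{|\mu|}(y-1)^{|\nu|}}{\mu!\,\nu!}\sum_bL^{bc}_{\mu\nu}\bigl(L^{ba}_{\mu\nu}\bigr)^\dagger .
\]
The pairing implies $(L^{ba}_{\mu\nu})^\dagger=(-1)^{|\mu|+|\nu|}L^{ab}_{\nu\mu}$. Hence
\[
f(x,y)=\sum_{\mu,\nu}\frac{x^{|\mu|}(y-1)^{|\nu|}}{\mu!\,\nu!}\sum_{a,b,c}\bigl\langle L^{cb}_{\nu\mu}\psi_a,\,L^{ab}_{\nu\mu}\psi_c\bigr\rangle .
\]
By Cauchy--Schwarz the inner sum has modulus at most
\[
\sum_{a,b,c}\|L^{ab}_{\nu\mu}\psi_c\|^2=\tr[(I_S\otimes\psi_A)L_{\nu\mu}^\dagger L_{\nu\mu}].
\]
Comparison with equation~\eqref{series} proves (iii).
\end{proof}

\subsection*{Continuation in the noise parameters}

\begin{lemma}\label{hull}
Let $r<1$ and $q=R+r>1$. Then $g(1,rq)\le g(1+R,r)$. If also $R>1$, then $g(2,rR/2)\le g(1+R,r)$.
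\end{lemma}

\begin{proof}
Consider the Möbius map
\begin{equation}
\iota(x)=r\,\frac{x-1+Rq}{qx-r},\qquad\text{that is,}\qquad \iota(1+Rv)=r\,\frac{v+q}{1+qv}.
\end{equation}
Since $q>1$ is real, the second form shows that $\iota$ maps the circle $|x-1|=R$ onto the circle $|y|=r$. The relation $y=\iota(x)$ reads $qxy-r(x+y)=r(Rq-1)$, which is symmetric in $x$ and $y$. Thus $\iota$ is an involution, and it also maps $|x|=r$ onto $|y-1|=R$.

Let $\Omega=\{x:|x-1|<R,\ |x|>r\}$. The pole $r/q$ of $\iota$ lies outside the closure of $\Omega$, so $h(x)=g(x,\iota(x))$ is holomorphic on a neighbourhood of that closure. On $|x-1|=R$, Lemma~\ref{gen}(i) gives $|h(x)|\le g(1+R,r)$. On $|x|=r$ the same bound holds because $h(x)=g(\iota(x),x)$. By the maximum principle it holds throughout $\Omega$.

The point $1$ lies in $\Omega$, and $\iota(1)=rq$. If $R>1$, the point $2$ also lies in $\Omega$, and $\iota(2)=r(1+Rq)/(R+q)\ge rR/2$. The function $g(2,y)$ is non-decreasing for $y\ge0$, which completes the proof.
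\end{proof}

\begin{proof}[Proof of Proposition~\ref{ineq}]
In case (a), Lemma~\ref{gen} gives $f(1,0)\le f(1,1)\le g(1,1)$. If $r\ge1$, then $g(1,1)\le g(1+R,r)$ by Lemma~\ref{gen}(i). If $r<1$, then $rq\ge1$ forces $q>1$, and $g(1,1)\le g(1,rq)\le g(1+R,r)$ by Lemma~\ref{hull}. Equation~\eqref{values} now gives the claim.

In case (b) we have $R>1$ and $r<1/R$. Put
\[
\varphi(v)=\frac{(R^2-1)v}{R-v}=1+R\,\frac{Rv-1}{R-v}.
\]
This function is holomorphic on the closed unit disc, and $\varphi(1/R)=1$. On $|v|=1$ we have $|\varphi(v)-1|=R$, so $|f(\varphi(v),0)|\le f(1+R,r)$. On $|v|=r/2$ we have
\[
|\varphi(v)|\le\frac{(R^2-1)\,r/2}{R-1/R}=\frac{rR}2 .
\]
There Lemmas~\ref{gen}(iii) and~\ref{hull} give $|f(\varphi(v),0)|\le g(2,rR/2)\le g(1+R,r)$. Since $1/R=(r/2)^\gamma$, Hadamard's three-circle theorem yields
\[
f(1,0)\le f(1+R,r)^{1-\gamma}\,g(1+R,r)^\gamma .
\]
Together with equation~\eqref{values} this is equation~\eqref{key}.
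\end{proof}

\subsection*{Information per use}

Let $\mathcal C$ be a channel from $A$ to a finite-dimensional register $B$, and let $\sigma=(\id\otimes\mathcal C)(\rho)$. Equation~\eqref{key} also holds for $\sigma$, because $\mathcal C^\dagger(O)^2\le\mathcal C^\dagger(O^2)$. As $S$ and $m$ were arbitrary, it holds for every power $\omega=\sigma^{\otimes k}$.

Let $\hat\omega$ be the pinching of $\omega$ by the eigenspaces of $\omega_B$. Their number $v_k$ is polynomial in $k$. We use the standard inequalities\cite{tomamichel} $\omega\le v_k\hat\omega$ and $\hat\omega\le d^k\,I\otimes\omega_B$, and take inverses on the support. The operator $O=\omega_B^{-1}\hat\omega$ satisfies $0\le O\le d^k$ and is unchanged by the pinching. With $\hat K=K(\hat\omega)$ it follows that
\[
\tr\omega O=\tr[(I\otimes\omega_B)O^2]=\hat K,\qquad \tr\omega O^2\le d^k\hat K .
\]
Equation~\eqref{key} gives $\hat K\le d^{k(1-\gamma)}$. Moreover $K(\sigma)^k=K(\omega)\le v_k^2\hat K$. Letting $k\to\infty$,
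\begin{equation}\label{Kbound}
K(\sigma)\le d^{1-\gamma}.
\end{equation}

For a Pauli string $P\ne I$ and $|\epsilon|\le1$ consider the Pauli channel
\[
\Lambda_{P,\epsilon}(X)=\bigl(\tr(X)\,I+\epsilon\tr(PX)\,P\bigr)/d,
\]
and let $\Lambda_0$ be the completely depolarizing channel. Put $\sigma_P=\tr_S[(P\otimes I)\sigma]$ and $\beta_P=\tr[(\sigma_P\sigma_B^{-1/2})^2]$. As in the detection bound of Chen \emph{et al.}\cite{source}, the expansion $\sigma=d^{-1}\sum_PP\otimes\sigma_P$ gives $\sum_{P\ne I}\beta_P=dK(\sigma)-1$.

The relative entropy, in nats, is at most the sandwiched Rényi-2 divergence\cite{tomamichel}. Hence $D(\Lambda_{P,-1}\sigma\|\Lambda_0\sigma)\le\ln(1+\beta_P)\le\beta_P$. Now let $\mathcal C$ run through photon-number truncations, so that $\sigma\to\rho$ in trace norm. Lower semicontinuity of the relative entropy\cite{ohya} gives, for uniform $P\ne I$,
\begin{equation}\label{peruse}
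\E_P\,D(\Lambda_{P,-1}\rho\,\|\,\Lambda_0\rho)\le\frac{d^{2-\gamma}-1}{d^2-1}\le d^{-\gamma}.
\end{equation}
The bound persists when $\rho$ includes the classical register $C$, since the left side is then an average over the values of $C$.

\subsection*{Protocols that keep quantum data}

Run a protocol with $M$ uses on $\Lambda_0$ and on $\Lambda_{P,1/2}$. Let $\rho_i$ and $\rho_i'$ be the respective states of $SAC$ in use $i$, after the memory noise and before the unknown channel. The state $\rho_i$ does not depend on $P$ and satisfies equation~\eqref{peruse}. Put $\Delta_0=0$ and $\Delta_i=D(\Lambda_0\rho_i\|\Lambda_{P,1/2}\rho_i')$. Data processing gives $D(\rho_i\|\rho_i')\le\Delta_{i-1}$.

We have $\Lambda_0=\frac12\Lambda_{P,1}+\frac12\Lambda_{P,-1}$ and $\Lambda_{P,1/2}=\frac12\Lambda_{P,1}+\frac12\Lambda_0$. By joint convexity,
\[
\Delta_i\le\tfrac12D(\Lambda_{P,1}\rho_i\|\Lambda_{P,1}\rho_i')+\tfrac12D(\Lambda_{P,-1}\rho_i\|\Lambda_0\rho_i').
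\]
The first divergence is at most $\Delta_{i-1}$. To the second we apply the identity\cite{ohya}
\[
D\bigl(\omega_{SB}\,\big\|\,\tfrac Id\otimes\sigma_B\bigr)=D\bigl(\omega_{SB}\,\big\|\,\tfrac Id\otimes\omega_B\bigr)+D(\omega_B\|\sigma_B)
\]
with $B=AC$. Its last term is again at most $\Delta_{i-1}$, so
\begin{equation}
\Delta_i\le\Delta_{i-1}+\tfrac12D(\Lambda_{P,-1}\rho_i\|\Lambda_0\rho_i),\qquad \E_P\Delta_M\le\tfrac12M\,d^{-\gamma}.
\end{equation}
For a successful learner, the event $\hat\lambda_P<1/4$ has probability at least $0.9$ under $\Lambda_0$ and at most $0.1$ under $\Lambda_{P,1/2}$. Thus $\Delta_M\ge0.8\ln9>3/2$ for every $P$, and $M\ge3d^\gamma$. This proves Theorem~\ref{main}(a) and (b).

\subsection*{Learning from a heralded code}

A \emph{heralded code} consists of an encoding of $\mathbb C^D$ into memory cells and a trace-non-increasing decoding map back to $\mathbb C^D$. The two may share classical randomness. Storing half of the maximally entangled state $\Phi_D$ produces a subnormalized state $\omega$. We write $p=\tr\omega$ for the acceptance probability and put $F=\tr\omega\Phi_D$.

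\begin{lemma}\label{herald}
If $D\ge2$ is a power of two and $F>0$, then $\gamma^*\le\ln(p/F^2)/\ln D$.
\end{lemma}

\begin{proof}
Since $\gamma^*\le1$, we may assume $p/F^2<D$, which implies $F/p>1/D$. Extend $\Lambda$ by the completely depolarizing channel on fewer than $\log_2D$ extra qubits, so that $d=D^k$. This extension needs no memory.

In each round prepare $\Phi_d$ and store one half with $k$ copies of the code. Apply a uniformly random Clifford unitary $U$ to the other half before the channel, and apply $\bar U$ to the decoded register. All copies accept with probability $p^k$, independently of $\Lambda$. The Clifford group is a unitary 2-design\cite{dankert}, so the accepted state is
\[
(\Lambda\otimes\id)\Bigl(\eta\,\Phi_d+(1-\eta)\frac I{d^2}\Bigr),\qquad \eta=\frac{(F/p)^k-d^{-2}}{1-d^{-2}}\ge\frac12(F/p)^k .
\]
A Bell measurement returns the values of all $P\otimes P^{\mathsf T}$. For $P\neq I$ these are signs with means $\eta\lambda_P$. By Hoeffding's inequality and a union bound, $O(n/\eta^2)$ accepted rounds suffice. With high probability they are collected in $O\bigl(n(p/F^2)^k\bigr)$ uses.
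\end{proof}

\subsection*{Codes from a single coherence}

The next construction adapts the shared-excitation probe of Chen \emph{et al.}\cite{revised} to noise that creates excitations.

\begin{lemma}\label{code}
Let $\mathcal M$ be the noise on a block of cells, and let $|0\rangle,|1\rangle$ be orthonormal inputs. Let $|0'\rangle,|1'\rangle$ be orthonormal eigenvectors of $\mathcal M(|0\rangle\langle0|)$ with eigenvalues $\alpha$ and $\beta>0$. Put $\Gamma=|\langle1'|\mathcal M(|1\rangle\langle0|)|0'\rangle|^2$. If $\Gamma\ge2^{12}\beta$, then
\[
\gamma^*\le\frac{\ln(2^8\alpha/\Gamma)}{\ln(2^{-11}\Gamma/\beta)} .
\]
\end{lemma}

\begin{proof}
Complete positivity gives $\Gamma\le\alpha$, so $\beta\le2^{-12}\alpha$. We build a heralded code in three layers.

\emph{A qubit.} Take $L=\lceil1/(4\alpha)\rceil$ blocks. Encode zero as $|0\rangle^{\otimes L}$, and one as the uniform superposition of the $L$ strings with a single $1$. The decoder tests each block for membership in the span of $|0'\rangle$ and $|1'\rangle$. If exactly one block passes, it outputs that block as a qubit. Otherwise it outputs zero.

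Put $b=(1-\alpha-\beta)^{L-1}\ge1/2$. The resulting qubit channel $\mathcal Q$ has
\[
u':=\langle1|\mathcal Q(|0\rangle\langle0|)|1\rangle=L\beta b\le\frac{2\beta}\alpha,\qquad
\Gamma':=|\langle1|\mathcal Q(|1\rangle\langle0|)|0\rangle|^2=L\Gamma b^2\ge\frac\Gamma{16\alpha}.
\]
In the second identity, the terms in which the passing block is not the excited one vanish, because $\langle1'|\mathcal M(|0\rangle\langle0|)|0'\rangle=0$.

\emph{A large register.} Let $J$ be the power of two in $(\alpha/(8\beta),\alpha/(4\beta)]$, so that $Ju'\le1/2$. Encode $\mathbb C^J$ in the single-excitation subspace of $J$ such qubits. Decode by projecting onto that subspace, and output a fixed state if the projection fails. The off-diagonal matrix units alone give the entanglement fidelity
\[
F_0\ge(1-1/J)\,\Gamma'\,(1-u')^{J-2}\ge\frac{\Gamma}{64\alpha},
\]
and in particular $JF_0\ge8$. A Clifford twirl turns this channel into $X\mapsto\eta X+(1-\eta)\tr(X)I/J$, with
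\[
\eta=\frac{F_0-J^{-2}}{1-J^{-2}}\ge\frac{F_0}2\ge\frac{2^{-7}\Gamma}{\alpha}.
\]

\emph{A herald.} Let $D$ be the power of two in $(\eta J/2,\eta J]$, so that $D\ge2^{-11}\Gamma/\beta\ge2$. Encode into a $D$-dimensional subspace of $\mathbb C^J$ and accept if the output is found in it. Then $p=\eta+(1-\eta)D/J\le2\eta$ and $F\ge\eta$. Hence $p/F^2\le2^8\alpha/\Gamma$, and Lemma~\ref{herald} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(c)]
The thermal attenuator is pure loss of transmissivity $\tau_0$ followed by a quantum-limited amplifier of gain $1/(1-z)$, where
\begin{equation}\label{decomp}
\tau_0=\frac1{1+R},\qquad z=\frac r{1+R}.
\end{equation}
In the Fock basis, the loss multiplies $|l\rangle\langle0|$ by $\tau_0^{l/2}$. The $j$th Kraus operator of the amplifier\cite{ivan} maps $|l\rangle$ to $\sqrt{\pi_l(j)}\,|l+j\rangle$, with $\pi_l(j)=\binom{l+j}j(1-z)^{l+1}z^j$. The distribution $\pi_l$ has mean $O(l)$, so $\pi_l(j)=\Omega(1/l)$ for some $j$.

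Apply Lemma~\ref{code} to one mode, with the Fock states $|0\rangle,|l\rangle$ as inputs and $|j\rangle,|j+l\rangle$ as outputs. Then $\alpha=\pi_0(j)$, $\beta=z^l\alpha$ and $\Gamma=\tau_0^l\pi_l(j)\alpha$, so
\[
\frac\alpha\Gamma=\frac{(1+R)^l}{\pi_l(j)},\qquad \frac\Gamma\beta=r^{-l}\,\pi_l(j).
\]
Letting $l\to\infty$ gives the bound. For each fixed $l$ the protocol uses $O(n)$ copies of a fixed code and measures after every use.
\end{proof}

\subsection*{Qubit memories}

\emph{Upper bound.} Apply Lemma~\ref{code} to $l$ qubits, with $|0\rangle^{\otimes l}$ and $|1\rangle^{\otimes l}$ as both inputs and outputs. Here $\alpha\le1$, $\beta=u^l$ and $\Gamma=c^{2l}$. Letting $l\to\infty$ gives, for $u<c^2$,
\begin{equation}\label{qup}
\gamma^*\le\frac{\ln(1/c^2)}{\ln(c^2/u)} .
\end{equation}
The right side is below one when $u<c^4$.

\emph{Lower bound.} We simulate the qubit with a mode. Assume $s\le1/10$ and put $e=s-c^2$. Then $u\le e\le s$, because $T_2\le2T_1$. Choose
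\[
w=1-e,\qquad z=u(1-4c^2),\qquad \tau_0=\frac{c^2}{w^2(1-z)^3}.
\]
Since $\tau_0/(1-z)<1$, these values define a thermal attenuator through equation~\eqref{decomp}. Embed the qubit in the Fock states $0$ and $1$, apply the attenuator, and send each higher Fock state to $|1\rangle$. This gives a qubit channel $\mathcal B$ of the same form as the memory noise, with parameters
\[
u_{\mathcal B}=z,\qquad s_{\mathcal B}=z+\tau_0(1-z),\qquad c_{\mathcal B}=\sqrt{\tau_0(1-z)^3}=c/w .
\]
We have $wz\le u$ and $w(1-z)\le1-u$. Using $z\le e$ and $(1-e)^{-3}\le1+4e$, we also have
\[
c^2\le ws_{\mathcal B}=wz+\frac{c^2}{w(1-z)^2}\le e(1-4c^2)+c^2(1+4e)=s .
\]
The left inequality gives $w(1-s_{\mathcal B})\le1-s$.

Subtracting $w\mathcal B$ from the memory noise therefore removes all coherence and leaves four non-negative transition probabilities. The noise is thus a mixture of $\mathcal B$ and a classical bit channel, which the register $C$ can implement. Every protocol with the qubit memory can consequently be run with the bosonic memory, at the same number of uses. Theorem~\ref{main}(a) and (b) then apply with
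\begin{equation}\label{qlow}
R=\frac{1+O(s)}{c^2},\qquad r=\frac{u}{c^2}\bigl(1+O(s)\bigr),
\end{equation}
where the implied constants are absolute.

\subsection*{Low-temperature limits}

We now prove Theorem~\ref{half}. Both noise families are semigroups in $t$, so $M_n$ is non-decreasing in $t$.

\emph{Threshold.} For a mode, $\teb=T_1\ln(1+1/N)$. Both ends of the window~\eqref{window} correspond to times $\frac12T_1\ln(1/N)+O(\sqrt N)$, which proves (a).

A qubit channel breaks entanglement exactly when its Choi matrix has a positive partial transpose\cite{ruskai}. For equation~\eqref{qubit} this means $c^2\le u(1-s)$, so $\teb=\frac12T_2\ln(1/N)+o(1)$. At $t=\teb/2\pm\delta$ we have $s\to0$ and $u/c^4\to e^{\pm4\delta/T_2}$. For the minus sign, equation~\eqref{qup} gives an exponential advantage at small $N$. For the plus sign, equation~\eqref{qlow} gives $rR>1$ at small $N$, and Theorem~\ref{main}(a) applies.

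\emph{Exponent.} Let $t=\theta\teb$ with $0<\theta<1/2$. For both types of cell,
\[
\ln R=\theta\ln\frac1N+o(1),\qquad \ln\frac1r=(1-\theta)\ln\frac1N+o(1).
\]
The lower bound of Theorem~\ref{main}(b) tends to $\theta/(1-\theta)$. So do the upper bounds of Theorem~\ref{main}(c) and equation~\eqref{qup}. The case $\theta\ge1/2$ follows from monotonicity and $\gamma^*\le1$. This proves (b).

\emph{Fixed loss.} The lower bound in equation~\eqref{fixed} follows from Theorem~\ref{main}(b). For the upper bound fix integers $l\ge3$ and $l/2<j\le l$. Let $D$ be the largest power of two below $1/(N\ln(1/N))$. Once $D\ge l$, there is a quantum code $[[l,2j-l,l-j+1]]_D$\cite{grassl}, which corrects any $l-j$ erasures.

Store each of its $l$ qudits as one photon in $D$ modes. Accept if $j$ of these blocks contain one photon and the others none, and then correct the erasures. With the bath in the vacuum, $p=F=p_0:=\binom lj\tau^j(1-\tau)^{l-j}$. The thermal bath is in the vacuum except with probability at most $lDN$, which tends to zero. Lemma~\ref{herald}, applied to the dimension $D^{2j-l}$, gives
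\[
\limsup_{N\to0}\gamma^*\ln\frac1N\le\frac{\ln(1/p_0)}{2j-l}.
\]
As $l\to\infty$ with $j/l\to1-\tau$, Stirling's formula gives $l^{-1}\ln(1/p_0)\to(1-2\tau)\ln\frac{1-\tau}\tau$. This proves equation~\eqref{fixed}.

\subsection*{Stabilizer-code memories}

The proof of Theorem~\ref{stab} has two steps. The first replaces Pauli noise by a random choice of accessible observables. It is a form of information percolation\cite{abbe,polyanskiy}, a method also applied to stabilizer states by Yang \emph{et al.}\cite{yang}. The second treats one qubit at a time, as Chen \emph{et al.} do for loss\cite{revised}.

Identify Pauli strings up to phase with $\mathbb F_2^{2m}$. Let $\mathcal S$ be the stabilizer and $\mathcal S^\perp$ its symplectic complement. Let $\chi_h=\pm1$ record whether the physical error commutes with $h$, so that $\E\chi_h=\lambda_h=\prod_i\lambda_{h_i}$. For a stabilizer probe\cite{source}, $K=2^k\,\E\sum_L\Pr[L\,|\,\mathrm{syn}]^2$, where $L$ is the logical error class and syn is the syndrome. Parseval's identity on the $4^k$ classes gives
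\begin{equation}
K=2^{-k}\sum_{\mathcal L\in\mathcal S^\perp/\mathcal S}\phi_{\mathcal L},\qquad \phi_{\mathcal L}=\E\bigl[\E[\chi_h|\mathrm{syn}]^2\bigr]\quad\text{for any }h\in\mathcal L .
\end{equation}

\emph{Accessible observables.} Put $\Sigma=\lambda_X^2+\lambda_Y^2+\lambda_Z^2$ and $\vartheta=\lambda_X\lambda_Y\lambda_Z$. Independently at each site choose a subspace $U_i\subseteq\mathbb F_2^2$. It is the whole space with probability $\vartheta$, the line $\{I,a\}$ with probability $\lambda_a^2-\vartheta$, and $\{I\}$ otherwise. The line probabilities are non-negative because the noise is Markovian. The remaining probability is
\[
1-\Sigma+2\vartheta=(1-\lambda_X^2)(1-\lambda_Y^2)-(\lambda_Z-\lambda_X\lambda_Y)^2 .
\]
It is non-negative because it is the determinant of the covariance matrix of $\chi_X$ and $\chi_Y$. For $U=\prod_iU_i$, a check at one site shows that
\begin{equation}\label{match}
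\Pr[h\in U\text{ and }h'\in U]=\lambda_h\lambda_{h'}\lambda_{h+h'} .
\end{equation}

Fix $h_0\in\mathcal L$ and let $V=\chi_{h_0}\E[\chi_{h_0}|\mathrm{syn}]$, so that $\E V=\E V^2=\phi_{\mathcal L}$. Functions of the syndrome are spanned by the $\chi_h$ with $h\in\mathcal S$. Hence $V=\sum_{h\in\mathcal L}b_h\chi_h$ with real coefficients. Define
\[
\widetilde V=\sum_{h\in\mathcal L}b_h\,\lambda_h^{-1}\,\mathbf 1[h\in U].
\]
By equation~\eqref{match}, $\widetilde V$ has the same first and second moments as $V$. It vanishes unless $U$ meets $\mathcal L$, so Cauchy--Schwarz gives $\phi_{\mathcal L}\le\Pr[U\cap\mathcal L\ne\emptyset]$. Summing over $\mathcal L$,
\begin{equation}\label{perc}
K\le\E\,\Theta(U),\qquad \Theta(U)=2^{-k}\,\frac{|U\cap\mathcal S^\perp|}{|U\cap\mathcal S|}.
\end{equation}

\emph{Reduction to lines.} Put $\bar\kappa=\max\{1,\kappa\}$ and $w_a=\bar\kappa\lambda_a^2/\Sigma$, so that $\sum_aw_a=\bar\kappa$. Every subset $Q\subseteq\{X,Y,Z\}$ satisfies
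\begin{equation}\label{weights}
1+\sum_{a\in Q}\lambda_a^2\le\bar\kappa+\sum_{a\in Q}w_a .
\end{equation}
Indeed, both sides are affine in $\sum_{a\in Q}\lambda_a^2\in[0,\Sigma]$, and the inequality holds at both ends of this interval.

Fix all $U_j$ with $j\ne i$. Consider the elements of $\mathcal S^\perp$ whose entries at these sites lie in the $U_j$, and let $H$ be the subspace of their entries at site $i$. Define $H'\subseteq H$ in the same way from $\mathcal S$. As a function of $U_i$, $\Theta$ is a positive multiple of
\[
\frac{|U_i\cap H|}{|U_i\cap H'|}\le1+\sum_{a\in H\setminus H'}\mathbf 1[a\in U_i],
\]
and equality holds when $U_i$ is a line. Equation~\eqref{weights} with $Q=H\setminus H'$ therefore gives
\[
\E_{U_i}\Theta\le\sum_aw_a\,\Theta\big|_{U_i=\{I,a\}} .
\]
Applying this at each site in turn bounds $\E\,\Theta$ by a weighted sum over products of lines, with total weight $\bar\kappa^m$. A product of lines satisfies $U=U^\perp$, so
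\[
|U\cap\mathcal S^\perp|=\frac{4^m}{|U+\mathcal S|}=2^k\,|U\cap\mathcal S|
\]
and $\Theta(U)=1$. With equation~\eqref{perc} this gives $K\le\bar\kappa^m$, which is Theorem~\ref{stab}.

\begin{thebibliography}{99}
\small
\bibitem{flammia} Flammia, S. T. \& Wallman, J. J. Efficient estimation of Pauli channels. \emph{ACM Trans. Quantum Comput.} \textbf{1}, 3 (2020).
\bibitem{czsj} Chen, S., Zhou, S., Seif, A. \& Jiang, L. Quantum advantages for Pauli channel estimation. \emph{Phys. Rev. A} \textbf{105}, 032435 (2022).
\bibitem{tight} Chen, S., Oh, C., Zhou, S., Huang, H.-Y. \& Jiang, L. Tight bounds on Pauli channel learning without entanglement. \emph{Phys. Rev. Lett.} \textbf{132}, 180805 (2024).
\bibitem{huang} Huang, H.-Y. \emph{et al.} Quantum advantage in learning from experiments. \emph{Science} \textbf{376}, 1182 (2022).
\bibitem{seif} Seif, A. \emph{et al.} Entanglement-enhanced learning of quantum processes at scale. arXiv:2408.03376.
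\bibitem{liu} Liu, Z.-H. \emph{et al.} Quantum learning advantage on a scalable photonic platform. \emph{Science} \textbf{389}, 1332 (2025).
\bibitem{cotler} Cotler, J., Gong, W. \& Kannan, I. Noisy quantum learning theory. arXiv:2512.10929.
\bibitem{source} Chen, M. \emph{et al.} Noise threshold for learning with quantum memory. arXiv:2611.34474 (original version).
\bibitem{revised} Chen, M. \emph{et al.} Quantum learning survives any memory loss short of total. arXiv:2611.34474 (revised version).
\bibitem{kang} Kang, H., Jeon, S. \& Oh, C. Bound entanglement is insufficient for an exponential quantum learning advantage. arXiv:2607.19017.
\bibitem{kondra} Kondra, T. V., Brinster, R., Kampermann, H., Bru{\ss}, D. \& Wyderka, N. Sharp quantum capacity thresholds: exponential strong converses for degradable and antidegradable channels. arXiv:2608.01308.
\bibitem{cheng} Cheng, H.-C. \& Tomamichel, M. No information transmission through quantum channels above capacity. arXiv:2609.08998.
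\bibitem{holevo} Holevo, A. S. Entanglement-breaking channels in infinite dimensions. \emph{Probl. Inf. Transm.} \textbf{44}, 171 (2008).
\bibitem{zhu} Zhu, C. \& Wang, X. Quantum incapacity from observable shadows. arXiv:2607.24693.
\bibitem{hirche} Hirche, C. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706.
\bibitem{ruskai} Ruskai, M. B. Qubit entanglement breaking channels. \emph{Rev. Math. Phys.} \textbf{15}, 643 (2003).
\bibitem{cahill} Cahill, K. E. \& Glauber, R. J. Ordered expansions in boson amplitude operators. \emph{Phys. Rev.} \textbf{177}, 1857 (1969).
\bibitem{tomamichel} Tomamichel, M. \emph{Quantum Information Processing with Finite Resources} (Springer, 2016).
\bibitem{ohya} Ohya, M. \& Petz, D. \emph{Quantum Entropy and Its Use} (Springer, 1993).
\bibitem{dankert} Dankert, C., Cleve, R., Emerson, J. \& Livine, E. Exact and approximate unitary 2-designs and their application to fidelity estimation. \emph{Phys. Rev. A} \textbf{80}, 012304 (2009).
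\bibitem{ivan} Ivan, J. S., Sabapathy, K. K. \& Simon, R. Operator-sum representation for bosonic Gaussian channels. \emph{Phys. Rev. A} \textbf{84}, 042311 (2011).
\bibitem{grassl} Grassl, M., Beth, T. \& R\"otteler, M. On optimal quantum codes. \emph{Int. J. Quantum Inf.} \textbf{2}, 55 (2004).
\bibitem{abbe} Abbe, E. \& Boix-Adser\`a, E. An information-percolation bound for spin synchronization on general graphs. \emph{Ann. Appl. Probab.} \textbf{30}, 1066 (2020).
\bibitem{polyanskiy} Polyanskiy, Y. \& Wu, Y. Application of the information-percolation method to reconstruction problems on graphs. \emph{Math. Stat. Learn.} \textbf{2}, 1 (2020).
\bibitem{yang} Yang, T.-H., Kim, A. D., Vijay, A. \& Lee, J. Y. Stability of quantum LDPC states under local Pauli noise. arXiv:2610.22357.
\end{thebibliography}

\end{document}
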